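\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\cV}{\mathcal V}
\newcommand{\BP}{\ensuremath{\mathsf{BestProbe}}\xspace}
\newcommand{\MO}{\ensuremath{\mathsf{MaxOnly}}\xspace}
\newcommand{\CT}{\ensuremath{\mathsf{Contrast}}\xspace}
\newcommand{\AP}{\ensuremath{\mathsf{AllProbe}}\xspace}
\newcommand{\Gh}{\Gamma_{\mathrm{heavy}}}
\newcommand{\Gl}{\Gamma_{\mathrm{light}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\title{Bandits with Probing:\\The Coverage Law from One Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that probes up to $k$ of $n$ arms and collects the best probed reward can have bounded regret against every single arm. \citet{guan2026} showed that the minimax regret has order $\frac{n-k}{n}\min\{T,n/k\}$ in two settings: independent stochastic arms when only the maximum is observed, and fixed reward arrays when only a contrast between two blocks is observed. We give a short proof of both statements, with anytime policies and smaller constants. Each policy keeps one weight per group of arms, multiplies one weight by an observed factor, and renormalizes. A single potential inequality analyzes both policies, and a single reduction handles every budget. The proof uses no empirical means, deviation bounds, or activation phases.
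\end{abstract}

\noindent\textbf{Keywords:} probing, maximum-only feedback, multiplicative weights, minimax regret

\section{Introduction}
The probing model of \citet{bhaskara2023} lets a learner try $k$ of $n$ arms in a round and keep the largest reward, while its benchmark remains one fixed arm. The amount by which a second probe improves on the first is a \emph{surplus}, which can offset the cost of learning. The main theorem of \citet{guan2026}, the \emph{coverage law}, says that the remaining regret has order
\[
 \Phi_{n,k}(T)=\frac{n-k}{n}\min\{T,n/k\},
\]
the price of searching for one good arm among worthless ones.

The original proof builds a separate learner for each half of the theorem. For numerical maxima, it combines variance-adjusted empirical scores with capital accounts, and charges the estimation errors to sample prefixes. For contrasts, it uses Tsallis mirror descent, preceded by a random gate when $k$ is close to $n$. We derive both halves from one elementary lemma (Table~\ref{tab:compare}).

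\paragraph{One potential replaces estimation.}
Suppose that each step multiplies the weight of a random target by a factor $F$. Lemma~\ref{lem:potential} compares two running totals: the mean of $1-1/F$ at a fixed arm, and the weighted mean of $F-1$ over all arms. With $m$ arms, the first exceeds the second by at most $4m\log2$ in expectation, however the factors are produced. It then suffices to choose $F$ so that the regret of a step is at most a constant times this difference. For numerical maxima, the factor is reciprocal in the observed signal when the target has large weight, and linear when it has small weight (Section~\ref{sec:max}).

\paragraph{A coin replaces the gate.}
Near full coverage, the right dependence on $k$ comes from a random core of arms included in every action. A contrast compares disjoint blocks, so the core can lie on only one side. We choose that side by a fair coin and keep the part of the contrast that favors the other side. Up to a factor of two, this simulates in expectation a contrast with the core on both sides (Section~\ref{sec:contrast}). The same reduction then serves both channels.

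\begin{table}[ht]
\centering\small
\caption{Ingredients and upper-bound constants in the two proofs of the coverage law.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{guan2026} & This paper\\
\midrule
\MO state per group & count, two moments, capital & one weight\\
\MO analysis & moment bounds, prefix charging, potential & Lemma~\ref{lem:potential}\\
\CT analysis & Tsallis stability inequality & Lemma~\ref{lem:potential}\\
Budget reductions & core, sparse grouping, dense gate & core\\
Constants (\MO, \CT) & $46000,\ 256$ & $19980,\ 252$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
The theorem is due to \citet{guan2026}, and we retain several ideas from that paper. These are the hidden-arm lower bound, the random core with its parameters, and a mixed sampler whose surplus absorbs a second-order term. We also retain the multiplicative test on a pair maximum minus a fresh anchor sample, with a threshold that decides when an arm is sampled alone. Lemma~\ref{lem:signal} adapts the Jensen argument in Appendix~B.1 of that paper. All the facts we use are proved below. The separate results there on winner feedback are outside our scope.

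Linear multiplicative updates are those of Prod \citep{cesabianchi2007}. Reciprocal updates come from log-barrier mirror descent \citep{foster2016,wei2018}; \citet{zimmert2024} relate the two and exploit the cancellation of importance weights. Normalization by a scalar equation appears in \citet{audibert2009}. Up to an additive constant, our potential is a Bregman divergence of the Bose--Einstein entropy $\sum_i[w_i\log w_i-(1+w_i)\log(1+w_i)]$, and our normalization is the associated projection, though the proof needs neither fact. Separate distributions for exploitation and exploration were studied by \citet{avner2012} and \citet{rouyer2020}. Under full information, \citet{digregorio2026} use the better of two samples to cancel the variance term of exponential weights.

\section{Model and main result}
\label{sec:model}
Fix integers $n>k\ge2$ and $T\ge1$. Put $d=n-k$ and $\delta=d/n$, so that $\Phi_{n,k}(T)=\min\{\delta T,d/k\}$, and let $u_+=\max\{u,0\}$. Arm $\ell\in[n]=\{1,\ldots,n\}$ has reward $x_{\ell,t}\in[0,1]$ in round $t$. Using its past observations and private randomness, the learner picks a nonempty set $S_t$ of at most $k$ arms and receives $W_t=\max_{\ell\in S_t}x_{\ell,t}$. An \emph{anytime} policy is one defined without reference to $T$.

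\paragraph{Feedback.}
The learner sees $W_t$ under \MO. Under \BP it also sees the label that attains $W_t$, with ties resolved in a fixed order. Under \AP it sees all rewards in $S_t$. Under \CT it may split $S_t$ in advance into an ordered pair $(P,Q)$ of disjoint nonempty blocks, and then sees only
\[
 D_t=\max_{\ell\in Q}x_{\ell,t}-\max_{\ell\in P}x_{\ell,t}.
\]
An unsplit set returns zero.

\paragraph{Rewards and regret.}
In the \emph{product model}, all rewards are independent and the law of $x_{\ell,t}$ depends only on $\ell$. In the \emph{sequence model}, the rewards form an arbitrary array fixed in advance. In both, the regret is
\[
 R_T=\max_{\ell\in[n]}\E\sum_{t\le T}(x_{\ell,t}-W_t).
\]
For a channel $\mathsf F$, let $\cV^{\mathsf F}$ and $\cV^{\mathsf F,\mathrm{seq}}$ be the minimax values of $R_T$ in the two models. The infimum allows policies that know $T$.

\begin{theorem}[The coverage law]
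\label{thm:main}
In the product model,
\[
 \tfrac12\Phi_{n,k}(T)\le\cV^{\AP}\le\cV^{\BP}\le\cV^{\MO}\le19980\,\Phi_{n,k}(T).
\]
In the sequence model,
\[
 \tfrac12\Phi_{n,k}(T)\le\cV^{\AP,\mathrm{seq}}\le\cV^{\CT,\mathrm{seq}}\le252\,\Phi_{n,k}(T).
\]
Explicit anytime policies achieve both upper bounds.
\end{theorem}

This is Theorem~1 of \citet{guan2026}, with smaller upper constants. The inequalities between minimax values hold because an \AP observation determines the other three, and a \BP observation contains $W_t$.

\paragraph{The lower bound.}
Choose a label uniformly at random, and let it pay one in every round while all others pay zero. Each such instance belongs to both models. Fix the randomness of an \AP policy, and consider the actions it takes when it sees only zeros. With probability at least $1-kt/n$, the chosen label avoids the first $t$ of these actions, and round $t$ then costs one. No round has negative cost. With $y=n/k$ and $N=\min\{T,\lfloor y\rfloor\}$, the average regret is therefore at least
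\[
 \sum_{t=1}^N\Bigl(1-\frac ty\Bigr)=\frac12\Bigl(\delta N+\frac Ny(y-N)\Bigr).
\]
If $T\le y$, then $N=T$ and this is at least $\delta T/2$. Otherwise $N/y\ge(y-1)/y=\delta$, and it is at least $\delta y/2$. Both lower bounds follow.

\paragraph{Virtual arms.}
The upper bounds use a partition of $[n]$ into a possibly empty \emph{core} $K$ and nonempty groups $G_1,\ldots,G_m$, where $m\ge2$ and $|K\cup G_a\cup G_i|\le k$ for all $a,i$. In a given round, let $Z_i$ be the largest reward in $G_i$, and let $Z_0$ be the largest in $K$, or zero if $K$ is empty. \emph{Virtual arm} $i$ has reward
\[
 X_i=\max\{Z_0,Z_i\}.
\]
To \emph{play} $\{a,i\}$, where $a=i$ is allowed, is to select $K\cup G_a\cup G_i$. This earns $X_a+(X_i-X_a)_+$. Since $Z_0\le X_a$, the surplus term satisfies
\begin{equation}
 (X_i-X_a)_+=(Z_i-X_a)_+.
 \label{eq:core}
\end{equation}
Sections~\ref{sec:potential}--\ref{sec:contrast} prove $O(m)$ regret for a fixed partition, and Section~\ref{sec:budget} chooses the partition.

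\section{One potential for both channels}
\label{sec:potential}
Both policies keep positive weights $w_1,\ldots,w_m$ with sum $m$, initially all equal to one. The weights define two distributions,
\begin{equation}
 p_i=\frac{w_i}{m},\qquad q_i=\frac{1+w_i}{2m}\ge\frac{p_i}{2}.
 \label{eq:pq}
\end{equation}
A \emph{step} draws a \emph{target} $B\sim q$, obtains a random factor $F\in[1/2,2]$, and updates the weights in two moves.
\begin{enumerate}
\item \emph{Multiply.} Replace $w_B$ by $Fw_B$.
\item \emph{Normalize.} Compute $\theta_i=w_i/(1+w_i)$ from the resulting weights. Replace every $w_i$ by
\[
 w_i(\lambda)=\frac{\lambda\theta_i}{1-\lambda\theta_i},
 \qquad\text{where }\lambda\in(0,1/\max_i\theta_i)\text{ solves }\sum_iw_i(\lambda)=m.
\]
\end{enumerate}
On this interval the sum increases continuously from zero to infinity, so there is exactly one solution. Write $\E_r$ for expectation given the history before step $r$.

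\begin{lemma}[Gain minus cost]
\label{lem:potential}
Fix $j\in[m]$, and define the gain and the cost of step $r$ by
\[
 g_r=\E_r[1-1/F\mid B=j],\qquad c_r=\sum_ip_i\,\E_r[F-1\mid B=i].
\]
For every rule that produces the factors and every integer $N\ge0$,
\[
 \E\sum_{r\le N}(g_r-c_r)\le4m\log2.
\]
\end{lemma}
\begin{proof}
The potential
\[
 V(w)=m\log(1+1/w_j)+\sum_i\log(1+w_i)
\]
is nonnegative and starts at $2m\log2$. By $\log(1+u)\le u$, multiplication increases it by at most
\[
 \mathbf 1\{B=j\}\,\frac{m(1/F-1)}{1+w_j}+\frac{w_B(F-1)}{1+w_B}.
\]
By \eqref{eq:pq}, this expression has conditional mean $(c_r-g_r)/2$.

For the normalization, note that
\[
 V(w(\lambda))=-m\log(\lambda\theta_j)-\sum_i\log(1-\lambda\theta_i),
 \qquad
 \frac{\mathrm d}{\mathrm d\lambda}V(w(\lambda))=\frac{\sum_iw_i(\lambda)-m}{\lambda}.
\]
The chosen $\lambda$ thus minimizes $V(w(\lambda))$. Since $\lambda=1$ leaves the weights unchanged, normalization cannot increase $V$. Summing over the steps gives $0\le2m\log2+\frac12\E\sum_{r\le N}(c_r-g_r)$.
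\end{proof}

\section{Numerical maxima without estimation}
\label{sec:max}
In the product model, $Z_0,\ldots,Z_m$ are independent and are redrawn in every round. Let $\nu_i=\E X_i$, and fix for the analysis an index $j$ with the largest $\nu_j$. Put
\[
 b=\max_{i\in[m]}\E Z_i,\qquad \tau=\nu_j-b\ge0.
\]
The benchmark $b$ is at least the mean of every arm outside the core.

\subsection{A three-round step}
Call $i$ \emph{heavy} if $q_i\le4p_i$, that is, if $w_i\ge1/7$, and \emph{light} otherwise. The weights average one, so a heavy arm exists. The policy repeats the following step.
\begin{enumerate}
\item Draw an \emph{anchor} $A$ from $p$ conditioned on the heavy arms. Independently draw $B\sim q$.
\item Play $\{A\}$ and call the observed value $Y$.
\item Play $\{A,B\}$ and ignore the observation.
\item Play $\{B\}$ if $B$ is heavy, and $\{A,B\}$ if $B$ is light. Call the observed value $W$.
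\item Set $H=(W-Y)\mathbf 1\{A\ne B\}$, and update the weights with
\[
 F=\begin{cases}(1-H/100)^{-1},&B\text{ heavy},\\ 1+H/100,&B\text{ light}.\end{cases}
\]
\end{enumerate}
The reciprocal factor makes the gain linear in $H$, and the linear factor does the same for the cost. In either case only one second-order term remains to be paid.

\begin{theorem}[Maximum-only guarantee]
\label{thm:max}
For every $T$, this policy satisfies $Tb-\E\sum_{t\le T}W_t\le2220m$.
\end{theorem}

\subsection{Surplus bounds the signal}
Fix a step, condition on the history before it, and drop the index $r$. With $X$ a fresh vector of virtual rewards, independent of $A$, define
\[
 \bar\nu=\E\nu_A,\qquad \Delta=\nu_j-\bar\nu\ge0,\qquad \gamma_i=\E(X_i-X_A)_+.
\]
Then $\gamma_j\ge\Delta$, and
\begin{equation}
 \E[H\mid B=i]=\begin{cases}\nu_i-\bar\nu,&i\text{ heavy},\\ \gamma_i,&i\text{ light}.\end{cases}
 \label{eq:mean}
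\end{equation}

\begin{lemma}[Size of the signal]
\label{lem:signal}
For every $i\in[m]$,
\[
 \E\bigl[|H|\bigm|B=i\bigr]\le6\gamma_i+5(\bar\nu-\nu_i)+2\Delta+4\tau.
\]
\end{lemma}
\begin{proof}
Condition on $A=a$ and $B=i$, and put $u=\E(X_i-X_a)_+$ and $v=\E(X_a-X_i)_+$. We claim that
\begin{equation}
 \E|H|\le u+5v+2(\nu_j-\nu_a)+4\tau.
 \label{eq:claim}
\end{equation}
Since $v=u+\nu_a-\nu_i$, averaging \eqref{eq:claim} over the anchor proves the lemma.

If $a=i$, then $H=0$ and the claim holds. Otherwise $Z_a$ is independent of $X_i$. Choose $h\in[m]$ with $\E Z_h=b$. Both $Z_h$ and $X_i$ have mean at most $\nu_j$, so Jensen's inequality and \eqref{eq:core} give
\begin{align*}
 \E(X_a-\nu_j)_+&\le\E(Z_0-\nu_j)_++\E(Z_a-\nu_j)_+\\
 &\le\E(Z_0-Z_h)_++\E(Z_a-X_i)_+=(\nu_h-b)+v\le\tau+v.
\end{align*}
Hence $\E|X_a-\nu_j|\le\nu_j-\nu_a+2\tau+2v$. Now let $X$ be the reward vector of the third round. Then $W$ equals $X_a$ or $X_i$, so
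\[
 |H|\le|X_i-X_a|+|X_a-\nu_j|+|Y-\nu_j|.
\]
The first term has mean $u+v$, and $Y$ has the law of $X_a$. This proves \eqref{eq:claim}.
\end{proof}

\subsection{Gain minus cost pays for the step}
\begin{proof}[Proof of Theorem~\ref{thm:max}]
We show that the conditional regret of a step against $b$ is at most $800(g-c)$. Let $\Gh$ and $\Gl$ be the sums of $q_i\gamma_i$ over the heavy and the light arms. The law of the anchor gives
\begin{equation}
 \sum_{i\text{ heavy}}p_i(\nu_i-\bar\nu)=0.
 \label{eq:center}
\end{equation}

\emph{Regret.} Measured against $\nu_j$, the first two rounds have expected regret $\Delta$ and $\Delta-\Gh-\Gl$. The third has
\[
 \sum_{i\text{ heavy}}q_i(\nu_j-\nu_i)+\sum_{i\text{ light}}q_i(\Delta-\gamma_i)\le4\Delta+\Delta-\Gl,
\]
where the heavy sum is bounded using $\nu_j\ge\nu_i$, $q_i\le4p_i$, and \eqref{eq:center}. Against $b=\nu_j-\tau$, the step therefore has expected regret at most
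\begin{equation}
 7\Delta-3\tau-\Gh-2\Gl.
 \label{eq:step}
\end{equation}

\emph{Factors.} Since $|H|\le1$, we have $8H^2/(100\pm H)\le|H|/12$. It follows that
\begin{align*}
 B\text{ heavy:}&& 800(1-1/F)&=8H, & 800(F-1)&\le8H+|H|/12;\\
 B\text{ light:}&& 800(1-1/F)&\ge8H-|H|/12, & 800(F-1)&=8H.
\end{align*}

\emph{Gain.} If $j$ is heavy, then $800g=8\Delta$ by \eqref{eq:mean}. If $j$ is light, Lemma~\ref{lem:signal} gives $800g\ge8\gamma_j-(6\gamma_j-3\Delta+4\tau)/12$. As $\gamma_j\ge\Delta\ge0$, in both cases
\begin{equation}
 800g\ge\tfrac{15}2\Delta-\tfrac13\tau.
 \label{eq:gain}
\end{equation}

\emph{Cost.} Apply \eqref{eq:mean} and Lemma~\ref{lem:signal}. The multiples of $\nu_i-\bar\nu$ cancel by \eqref{eq:center}, leaving
\begin{align}
 800c&\le\frac1{12}\sum_{i\text{ heavy}}p_i(6\gamma_i+2\Delta+4\tau)+8\sum_{i\text{ light}}p_i\gamma_i\nonumber\\
 &\le\Gh+\tfrac16\Delta+\tfrac13\tau+2\Gl.
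 \label{eq:cost}
\end{align}
The last line uses $p_i\le2q_i$ for heavy arms and $p_i\le q_i/4$ for light arms.

By \eqref{eq:gain} and \eqref{eq:cost}, the quantity \eqref{eq:step} is at most $800(g-c)$. Apply Lemma~\ref{lem:potential} to the $\lfloor T/3\rfloor$ complete steps. At most two rounds remain, so the total regret is at most $3200m\log2+2\le2220m$.
\end{proof}

\section{A fair coin lets contrasts share a core}
\label{sec:contrast}
We turn to fixed arrays and \CT feedback. Here a step is one round. Draw $A\sim p$ and $B\sim q$ independently. If $A=B$, play $\{A\}$ and set $H=0$. Otherwise toss a fair coin, and write $D$ for the observed contrast.
\begin{itemize}
\item On heads, use the blocks $(K\cup G_A,\,G_B)$ and set $H=D_+$.
\item On tails, use the blocks $(K\cup G_B,\,G_A)$ and set $H=-D_+$.
\end{itemize}
Update the weights with $F=(1-H/5)^{-1}$. In every case the action is feasible and earns $\max\{X_A,X_B\}$.

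\begin{theorem}[Contrast guarantee]
\label{thm:contrast}
For every fixed array, every $T$, and every $j\in[m]$, this policy satisfies $\E\sum_{t\le T}(X_{j,t}-W_t)\le28m$.
\end{theorem}
\begin{proof}
Condition on the history before a round, and drop its index. By \eqref{eq:core}, the signal is $(X_B-X_A)_+$ on heads and $-(X_A-X_B)_+$ on tails. Thus
\[
 \E[2H\mid A,B]=X_B-X_A,\qquad \E\bigl[2|H|\bigm|A,B\bigr]=|X_B-X_A|.
\]
The factor satisfies $10(1-1/F)=2H$ and $10(F-1)=2H+2H^2/(5-H)\le2H+|H|/2$. The first relation gives $10g=X_j-\E X_A$. The second, with symmetry in $a,i$ and \eqref{eq:pq}, gives
\[
 10c\le\sum_{a,i}p_ap_i\Bigl(X_i-X_a+\frac{|X_i-X_a|}4\Bigr)
 =\frac12\sum_{a,i}p_ap_i(X_i-X_a)_+\le\E(X_B-X_A)_+.
\]
The round has expected regret $X_j-\E X_A-\E(X_B-X_A)_+\le10(g-c)$. Lemma~\ref{lem:potential} bounds the total by $40m\log2\le28m$.
\end{proof}

\section{One reduction for every budget}
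\label{sec:budget}
For both channels we use the partition of \citet[Section~4]{guan2026}. Let $s=\min\{d,\lfloor k/2\rfloor\}$, and choose the core $K$ uniformly among the sets of $k-2s$ labels. Divide the other $d+2s$ labels into $m=2+\lceil d/s\rceil$ nonempty groups of at most $s$ labels each. The core and any two groups then contain at most $k$ labels.

A given label misses the core with probability $\alpha=(d+2s)/n$, and
\begin{equation}
 \alpha\le3\delta,\qquad \alpha m\le9d/k.
 \label{eq:geometry}
\end{equation}
The first bound holds because $s\le d$. If $s=d$, then $m=3$ and the second follows from the first. If $s<d$, then $k\le2s+1\le\min\{3s,2d\}$, so $km\le kd/s+3k\le9d$, and $\alpha\le1$ gives the second bound.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Draw the partition once. In the product model, run the policy of Section~\ref{sec:max} and put $C=2220$. In the sequence model, run the policy of Section~\ref{sec:contrast} and put $C=28$. Neither policy uses $T$.

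Fix a label $\ell$ and condition on the partition. If $\ell\in K$, every action contains $\ell$, and the regret against it is at most zero. If $\ell\in G_i$, then $x_{\ell,t}\le Z_{i,t}\le X_{i,t}$, so Theorem~\ref{thm:max} or Theorem~\ref{thm:contrast} bounds the expected regret against $\ell$ by $Cm$. This regret is also at most $T$. Averaging over the partition, maximizing over $\ell$, and using \eqref{eq:geometry}, we obtain
\[
 R_T\le\alpha\min\{T,Cm\}\le\min\{3\delta T,\,9Cd/k\}\le9C\,\Phi_{n,k}(T).
\]
The two values of $9C$ are $19980$ and $252$.
\end{proof}

\end{document}
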